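# Forest Structure of Freshness-Optimal Poisson Cache Updating over Parallel Routes of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that keeps $N$ files fresh at a user over $K$ parallel routes. Each route is a cascade of any number of caches, and at most one route is a direct link. Files change and links forward them according to independent Poisson processes, and the constraints involve only the total rates of the links. We ask which patterns of file splitting can be optimal. We show that if the graph joining each file to its routes has a cycle, then an arbitrarily small exchange of rates makes every file on the cycle strictly fresher without changing any link total. Hence, every Pareto optimal policy is a forest and splits at most $K-1$ files, however long the routes are. This holds for binary freshness, age of information and version age. Conversely, when every route contains a cache, every spanning tree is the pattern that maximizes total binary freshness for suitable change rates and budgets. Finally, we show that the forest structure can fail when the times between file changes are hyperexponential.

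## I. Introduction

A file sent over several routes receives the first update that any of them delivers. However, each route needs all of its links to act in sequence, so dividing rates among routes wastes part of them. When many files compete for the same routes, the optimal policy balances these effects, and the optimization problem is not convex.

The closest work is that of Kaswan, Bastopcu and Ulukus [1], who study $K$ parallel routes with one cache each. For $K=2$, they show that total binary freshness is maximized by splitting at most one file. For general $K$, they give an approximate policy that splits at most $K-1$ files by construction, but they do not determine the pattern of the optimal policy. Reference [2] treats a single cascade of caches by alternating maximization. Reference [3] evaluates binary freshness in arbitrary networks with given rates, and [4] optimizes a multi-relay system after assuming that each file uses one relay.

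We also draw on ideas from other settings. Trading along a cycle is standard in fair division with additive utilities, where every allocation is weakly dominated by an acyclic one; see [5, Lemma 2.5] and the references there. Square-root allocation rules appear in capacity assignment [6] and in cache updating [7]. Our converse uses a limit that is a weighted form of minimum Rényi entropy coupling [8].

In this paper, we combine the networks of [1] and [2] and ask which assignments of files to routes can be optimal. The links of a route are complements, and two files generally hold them in different proportions. It is therefore unclear what the files should trade, and one might expect the number of split files to grow with the number of link budgets. We show that, for Poisson sources and links, it does not. Once first-order gains are exhausted, the files should trade links in inverse proportion to the square roots of the link prices. Every file on a cycle then gains at second order (Theorem 1). When every route has a cache, no stronger restriction on subgraphs holds, since every spanning tree occurs (Theorem 2). For bursty sources, the conclusion can fail (Theorem 3). We do not address how to find the best forest.

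## II. System Model and Problem Formulation

The source and the user are joined by $K$ routes that share no cache. Route $k$ has $n_k\ge1$ links. Throughout, *at most one route has $n_k=1$*, since parallel direct links act as a single link. Link $e$ of route $k$ forwards file $i$ at the times of a Poisson process of rate $r_{ike}\ge0$. All processes are independent, transmissions are instantaneous, and every node keeps its newest copy.

The *load* of a link is $R_{ke}=\sum_i r_{ike}$. We allow any constraints that depend only on the loads. File $i$ *uses* route $k$ if $r_{ike}>0$ for all $e$, and it is *split* if it uses two or more routes. The *assignment graph* is the bipartite graph joining each file to the routes it uses.

### A. Staleness of File $i$

In steady state, tracing the last update on route $k$ backwards shows that its age $X_{ik}$ is a sum of independent exponential variables with rates $r_{ike}$; see also [9]. Let $S_{ik}(t)=\mathbb P(X_{ik}>t)$, with $S_{ik}\equiv1$ for an unused route. The age at the user is $\min_kX_{ik}$. We measure staleness by

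$$G_i=\int_0^\infty\omega_i(t)\prod_{k=1}^KS_{ik}(t)\,dt. \tag{1}$$

We call a weight *admissible* if it is positive, nonincreasing and log-concave on $[0,\infty)$.

Suppose file $i$ changes as a Poisson process of rate $\lambda_i$. The user is stale exactly when its age exceeds the time since the last change. Thus, $\omega_i(t)=\lambda_ie^{-\lambda_it}$ gives $G_i=1-F_i$, where $F_i$ is the binary freshness of [1]. The choice $\omega_i=1$ gives the mean age of information, and $\omega_i=\lambda_i$ gives the mean version age. All three weights are admissible.

If the changes form a stationary renewal process with interval $T$, binary freshness corresponds to $\omega_i(t)=\mathbb P(T>t)/\mathbb ET$. This is admissible when $T$ is unbounded and has an increasing failure rate.

A feasible policy is *locally Pareto optimal* if, in some neighborhood of it, no feasible policy lowers one $G_i$ without raising another. This includes every local optimum of the binary freshness problem with Poisson sources,

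$$\max\ \sum_iF_i\quad\text{s.t.}\quad\sum_kR_{k1}\le C,\qquad R_{ke}\le U_{ke}\quad(e\ge2). \tag{2}$$

When all $n_k=2$, this is the problem of [1]. When $K=1$, it is the cascade problem of [2].

### B. Derivatives Along a Single Route

Fix a file and a route that it uses, and drop their indices. Write $X=\tau_1+\dots+\tau_n$, where $\tau_e$ has rate $r_e$ and mean $w_e=1/r_e$. Let $\tau_e',\tau_e''$ be independent copies of $\tau_e$, let $Z_e=\tau_1+\dots+\tau_e$, and let $p_Z$ denote the density of $Z$.

We write $Z\preceq Z'$ if $p_{Z'}/p_Z$ is nondecreasing. We use two standard facts about sums of independent exponential variables [10, Sec. 1.C].

- Their densities and survival functions are log-concave, so their hazard rates are nondecreasing.
- Adding a term, or increasing the mean of a term, increases the sum in the order $\preceq$.

We also use Chebyshev's inequality, which says that two nondecreasing functions of one random variable have nonnegative covariance.

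By the first fact, $G=\int WS\,dt$, where $S$ is the survival function of $X$ and the weight $W$ is admissible whenever $\omega$ is. Here $W$ is the product of $\omega$ and the survival functions of the other routes.

Let $L_e(z)=r_e/(r_e+z)$, $L=\prod_eL_e$ and $\partial_e=\partial/\partial r_e$. The Laplace transform of $S$ is $(1-L)/z$. Since $1-L_e=zw_eL_e$ and $\partial_eL_e=w_eL_e(1-L_e)$, comparing transforms gives

$$-\partial_eS=w_e^2\,p_{X+\tau_e'},\qquad t\,p_X=\sum_ew_e\,p_{X+\tau_e'},\qquad S=\sum_ew_e\,p_{Z_e}. \tag{3}$$

The middle identity applies to every sum of independent exponential variables. Put $\Gamma_e=\mathbb EW(X+\tau_e')$ and $\Gamma_{ef}=\mathbb EW(X+\tau_e'+\tau_f'')$. In the same way, for $e\ne f$,

$$\mu_e:=-\partial_eG=w_e^2\Gamma_e,\qquad\partial_e^2G=2w_e^3\Gamma_{ee},\qquad\partial_e\partial_fG=-w_ew_f^2(\Gamma_f-\Gamma_{ef}). \tag{4}$$

Differentiation under the integral is valid because $W$ is bounded and the derivatives of $S$ decay exponentially. We call $\mu_e>0$ the *price* of link $e$.

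## III. Structure of the Optimal Policy

In this section, we bound the curvature of $G$ in the direction $v_e=\mu_e^{-1/2}$, first for one route and then for two, and use the bound to cancel cycles. We begin with the algebraic inequality to which the bound reduces.

Given numbers $y_e>0$ and $x_e\ge1$, define $A_0=0$ and

$$\ell_m=\sum_{e\le m}y_e,\qquad a_m=\sum_{e\le m}\frac{y_e}{x_e},\qquad A_m=x_m^2A_{m-1}+y_mx_ma_m,$$

$$P_m=a_m-\sum_{f<e\le m}y_f\Big(x_e-\frac1{x_e}\Big),\qquad J_m=\sum_{f\le e\le m}y_ey_f\Big(\frac1{x_e}+\frac1{x_f}\Big).$$

**Lemma 1.** *If $y_e$ and $s_e=(x_e-1/x_e)/y_e$ are nondecreasing in $e$, then $2P_nA_n\le\ell_nJ_n$.*

**Proof:** For $n=1$, both sides equal $2y_1^3/x_1$. For the induction step, let $\ell,a,A,P,J$ be the values at $n-1$, let primes denote the values at $n$, and write $x,y,s$ for $x_n,y_n,s_n$. Then $\ell'=\ell+y$ and

$$P'=P+\frac yx-\ell\Big(x-\frac1x\Big),\qquad A'=x^2A+y(xa+y),\qquad J'=J+y\Big(a+\frac{\ell+2y}x\Big).$$

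Let $\pi=P/\ell$. Since $P\le a\le\ell$, we have $\pi\le1$. Also,

$$\ell-P\le\sum_{f\le e<n}y_f\Big(x_e-\frac1{x_e}\Big)\le s\ell^2,$$

so $s\ell\ge1-\pi$. Using $x^2-1=xys$, we obtain

$$x^2P'=P+xy\,[1-s\ell(x-\pi)]\le\pi\,[\ell+xy(2-\pi)]. \tag{5}$$

If $\pi\le0$, then $P'\le0$ and we are done.

Now let $0<\pi\le1$. The induction hypothesis reads $2\pi A\le J$, so (5) gives

$$2P'A'\le\ell J+xy(2-\pi)J+2yP'(xa+y).$$

Therefore,

$$\frac{\ell'J'-2P'A'}y\ge(\ell+y)\Big(a+\frac{\ell+2y}x\Big)-2P'(xa+y)-[x(2-\pi)-1]J.$$

The last bracket is nonnegative, and $J=\ell a+\sum_{e<n}y_e^2/x_e\le a(\ell+y)$. Substituting this bound and the formula for $P'$, the right side is at least

$$a\ell(2x^2-2x-x\pi)+\frac{\ell^2}x+y\ell\Big(2x+\frac1x-2\pi\Big)-ayx(2-\pi).$$

Since $a\le\ell$, this is at least

$$a\ell\Big[2x^2-2x-x\pi+\frac1x\Big]+y\ell\Big[\frac1x-\pi(2-x)\Big].$$

Both brackets are affine in $\pi$ and positive at $\pi=0$. At $\pi=1$, they equal $(x-1)^2(2x+1)/x$ and $(x-1)^2/x$. Hence, both are nonnegative. ∎

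Next, we apply Lemma 1 to one route. The direction $v$ is computed at the given rates and held fixed when we differentiate. We write $\langle\phi\rangle=\int\phi\,WS\,dt$.

**Lemma 2.** *Let $W$ be admissible, let $v$ be a positive multiple of $(\mu_e^{-1/2})_e$, and let $h=-\partial_vS/S$.*

*(a) The function $h(t)/t$ is positive, bounded and nondecreasing on $(0,\infty)$. It is not constant if $n\ge2$.*

*(b) We have $\partial_v^2G\le\langle h\rangle\langle th\rangle/\langle t\rangle$.*

**Proof:** Both claims are unaffected by positive scalings of $W$ and $v$. We may thus assume $\mathbb EW(X)=1$ and $v_e=\mu_e^{-1/2}$. Since $S$ is symmetric in the rates, we may also assume $w_1\le\dots\le w_n$. Put

$$x_e=\Gamma_e^{-1/2},\qquad y_e=\sqrt{\mu_e}=w_e/x_e.$$

Since $W$ is nonincreasing, $1\le x_1\le\dots\le x_n$.

For (a), the identities (3) give

$$\frac{h(t)}t=\frac{p_X(t)}{S(t)}\cdot\frac{\sum_ex_ew_e\,p_{X+\tau_e'}(t)}{\sum_ew_e\,p_{X+\tau_e'}(t)}.$$

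The first factor is nondecreasing and at most $1/w_n$, and it vanishes at $t=0$ if $n\ge2$. The second factor is a weighted mean of the $x_e$. For $f<e$, we have $X+\tau_f'\preceq X+\tau_e'$, so the ratio of weight $e$ to weight $f$ is nondecreasing in $t$. The mean is therefore nondecreasing, which proves (a).

We prove (b) in three steps.

*Step 1: the hypotheses of Lemma 1.* For a sum $Z$ of independent exponential variables, let

$$\gamma_e(Z)=\frac{\mathbb EW(Z+\tau_e'')}{\mathbb EW(Z)}.$$

This is the mean of $\mathbb EW(t+\tau_e)/W(t)$ under the density proportional to $Wp_Z$. That function is nonincreasing in $t$, because $W$ is log-concave. By Chebyshev's inequality,

$$Z\preceq Z'\quad\Longrightarrow\quad\gamma_e(Z)\ge\gamma_e(Z'). \tag{6}$$

Define $\delta_{ef}$ by

$$1-\delta_{ef}=\frac{\Gamma_{ef}}{\Gamma_e\Gamma_f}=\frac{\gamma_e(X+\tau_f')}{\gamma_e(X)}.$$

By (6), $\delta_{ef}$ is nonnegative and nondecreasing in $f$.

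We have $s_e=(x_e^2-1)/w_e$. Equality of the mixed derivatives in (4) gives $w_f(\Gamma_f-\Gamma_{ef})=w_e(\Gamma_e-\Gamma_{ef})$. Multiplying by $x_e^2x_f^2$ and rearranging,

$$w_ew_f(s_e-s_f)=\delta_{ef}(w_e-w_f).$$

Thus, $s_e$ is nondecreasing. So is $y_e$, because $y_e^2=w_e\int_0^\infty e^{-t/w_e}\,\mathbb EW(X+t)\,dt$. Hence, Lemma 1 applies.

*Step 2: a bound on $\langle t\rangle$.* By (3),

$$\langle t\rangle=\sum_{f\le e}w_ew_f\,\mathbb EW(Z_e+\tau_f').$$

For $f<g$, we have $Z_{g-1}+\tau_f'\preceq Z_g\preceq X$. Then (6) gives $\gamma_g(Z_{g-1}+\tau_f')\ge x_g^{-2}$, that is,

$$\mathbb EW(Z_{g-1}+\tau_f')\le x_g^2\,\mathbb EW(Z_g+\tau_f').$$

Applying this for $g=e+1,\dots,n$ and using $w_f\Gamma_f=y_f/x_f$, we get

$$\langle t\rangle\le\sum_ew_ea_e\prod_{g>e}x_g^2=A_n. \tag{7}$$

Also, $\langle h\rangle=\sum_ev_e\mu_e=\ell_n$. With $\kappa=\ell_n/A_n$, it therefore suffices to prove $\partial_v^2G\le\kappa\langle th\rangle$.

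*Step 3: the remaining terms.* Substituting $w_e=x_ey_e$ and $v_e=1/y_e$ into (4) gives

$$\partial_v^2G=2P_n-2\sum_{f\le e}\delta_{ef}\frac{y_f}{x_e}.$$

By (3),

$$\langle th\rangle=\sum_ex_ew_e\Big(w_e\Gamma_{ee}+\sum_fw_f\Gamma_{ef}\Big)=\sum_{f\le e}(1-\delta_{ef})\,y_ey_f\Big(\frac1{x_e}+\frac1{x_f}\Big).$$

Consequently,

$$\kappa\langle th\rangle-\partial_v^2G=(\kappa J_n-2P_n)+\sum_e\frac1{x_e}\sum_{f\le e}\delta_{ef}b_{ef},\qquad b_{ef}=y_f\Big[2-\kappa y_e\Big(1+\frac{x_e}{x_f}\Big)\Big].$$

The first term is nonnegative by Lemma 1.

Fix $e$. As $f$ increases, $b_{ef}$ changes sign at most once, from negative to nonnegative. Since $\delta_{ef}$ is nondecreasing in $f$, there is an index $f_0$ with $\sum_{f\le e}\delta_{ef}b_{ef}\ge\delta_{ef_0}\sum_{f\le e}b_{ef}$. Using $\ell_e\le x_ea_e$,

$$\sum_{f\le e}b_{ef}=2\ell_e-\kappa y_e(\ell_e+x_ea_e)\ge2(\ell_e-\kappa y_ex_ea_e).$$

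This is nonnegative, because the formula for $A_n$ in (7) and $y_e\le\ell_e$ give

$$A_n\ge\sum_{g\ge e}y_gx_ga_g\ge x_ea_e(y_e+\ell_n-\ell_e)\ge x_ea_ey_e\,\frac{\ell_n}{\ell_e}.$$

This proves (b). ∎

In the next lemma, we show that a split file gains from a trade between two of its routes that is neutral at first order.

**Lemma 3.** *Let a file with an admissible weight use routes 1 and 2, and possibly others. Let $\mu_{ke}$ be its prices, and put*

$$v_{ke}=\frac{\mu_{ke}^{-1/2}}{\sum_f\mu_{kf}^{1/2}},\qquad k=1,2.$$

*Let $G(\epsilon)$ be its staleness after adding $\epsilon v_1$ on route 1 and subtracting $\epsilon v_2$ on route 2. Then $G'(0)=0$ and $G''(0)<0$.*

**Proof:** The measure $WS\,dt=\omega\prod_kS_k\,dt$ is the same for both routes. Let $h_k=-\partial_{v_k}S_k/S_k$. Then $\langle h_k\rangle=\sum_ev_{ke}\mu_{ke}=1$, so $G'(0)=0$. By Lemma 2(b),

$$G''(0)=\partial_{v_1}^2G+\partial_{v_2}^2G-2\langle h_1h_2\rangle\le\frac{\langle th_1\rangle+\langle th_2\rangle}{\langle t\rangle}-2\langle h_1h_2\rangle.$$

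By Lemma 2(a), $h_1$ is strictly increasing and $h_2/t$ is nondecreasing. Chebyshev's inequality for the positive density $tWS/\langle t\rangle$ gives

$$\langle h_1h_2\rangle\ge\frac{\langle th_1\rangle\langle h_2\rangle}{\langle t\rangle}=\frac{\langle th_1\rangle}{\langle t\rangle},$$

with strict inequality unless $h_2/t$ is constant. The same holds with the routes interchanged. At least one route has two or more links, so one of these inequalities is strict. ∎

We can now cancel cycles.

**Theorem 1.** *Let all weights be admissible, and let at most one route be a direct link. If the assignment graph contains a cycle, there is an arbitrarily small change of rates that preserves every load, strictly lowers $G_i$ for every file on the cycle, and leaves the other files unchanged.*

*Consequently, under any constraints on the loads, the assignment graph of every locally Pareto optimal policy is a forest. If file $i$ uses $d_i$ routes in such a policy, then*

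$$\sum_i(d_i-1)^+\le K-1.$$

**Proof:** Let the cycle be $i_1,k_1,\dots,i_m,k_m$, where files $i_j$ and $i_{j+1}$ use route $k_j$, with indices modulo $m$. An *exchange* adds a vector $\Delta_j\in\mathbb R^{n_{k_j}}$ to the rates of $i_j$ on $k_j$ and subtracts it from those of $i_{j+1}$, for every $j$. Exchanges preserve loads, and small exchanges keep these rates positive.

If some exchange gives all of $G_{i_1},\dots,G_{i_m}$ negative directional derivatives, we are done. Otherwise, by Gordan's theorem of the alternative, a combination of their gradients vanishes, with coefficients $\alpha_j\ge0$ that are not all zero. In terms of the prices $\mu_{ike}=-\partial G_i/\partial r_{ike}$, this says

$$\alpha_j\,\mu_{i_jk_je}=\alpha_{j+1}\,\mu_{i_{j+1}k_je}=:\theta_{je}\qquad\text{for all }j,e.$$

These prices are positive, so every $\alpha_j$ is positive. Choose

$$\Delta_{je}=\epsilon\,\frac{\theta_{je}^{-1/2}}{\sum_f\theta_{jf}^{1/2}}. \tag{8}$$

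File $i_j$ gains $\Delta_j$ on route $k_j$ and loses $\Delta_{j-1}$ on route $k_{j-1}$. This is exactly the trade of Lemma 3 for the admissible weight $\alpha_j\omega_{i_j}$. Thus, every $G_{i_j}$ strictly decreases for small $\epsilon\ne0$.

Finally, if $N'$ files use at least one route, a forest on these files and the $K$ routes has at most $N'+K-1$ edges. ∎

Thus, at most $K-1$ files are split, and no two files have two routes in common. Since no file loses in the exchange, the conclusion also covers popularity-weighted freshness with positive weights, and any other objective that is strictly increasing in each $F_i$.

## IV. Tightness of the Structure

In this section, we show that every spanning tree occurs in problem (2), and that log-concavity cannot be dropped from Theorem 1. When the source budget is large, (2) approaches a concave transportation problem, which we treat first.

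**Lemma 4.** *For every spanning tree $\mathcal T$ of the complete bipartite graph on files and routes, there is a nonnegative matrix $u^*$ with support $\mathcal T$ that uniquely minimizes $\sum_{i,k}\sqrt{u_{ik}}$ among nonnegative matrices with the same row and column sums.*

**Proof:** We use induction, the case of one edge being trivial. By symmetry, suppose $\mathcal T$ arises from a smaller tree, with matrix $u^0$, by joining a new row 0 to column 1. Let $u^*$ extend $u^0$ by $u^*_{01}=M$, where $M$ exceeds the total mass of $u^0$.

For a feasible $u$, let $\sigma=\sum_{k\ne1}u_{0k}=M-u_{01}$. The entries other than $u_{01}$ range over a polytope $\Pi$ that does not depend on $M$. Let $\Psi_0(u)$ be the sum of their square roots. We claim that $u^*$ uniquely minimizes $\Psi_0$ on $\Pi$. Among points with $\sigma=0$, this is the induction hypothesis.

Suppose $\sigma>0$. Give each row $i\ne0$ the supply $u_{i1}$, each column $k\ne1$ the demand $u_{0k}$, and column 1 the demand $\sum_iu^0_{i1}$. The totals agree, so there is a transportation plan $\rho$ whose support is a forest.

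Root the component of column 1 at that column, and root the other components arbitrarily. Charge each edge to its endpoint farther from the root. The flow on the edge is at most the supply or demand of that endpoint, so

$$\sum_{i,k}\sqrt{\rho_{ik}}\le\sum_{i\ne0}\sqrt{u_{i1}}+\sum_{k\ne1}\sqrt{u_{0k}}.$$

Equality would force every vertex with positive supply or demand, other than column 1, to be a leaf attached to column 1. This is impossible, because another column has positive demand.

Delete row 0, set column 1 to zero, and add $\rho$. The resulting matrix has the row and column sums of $u^0$. Subadditivity of the square root and the induction hypothesis give $\Psi_0(u)>\Psi_0(u^*)$, proving the claim.

The full objective $\Psi_0+\sqrt{M-\sigma}$ is strictly concave, so its minimizers lie among the finitely many vertices of $\Pi$. As $M\to\infty$, the difference $\sqrt{M-\sigma}-\sqrt M$ tends to zero uniformly on $\Pi$. Hence, $u^*$ is the unique minimizer for large $M$. ∎

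**Theorem 2.** *Fix route lengths $n_k\ge2$ and a spanning tree $\mathcal T$ of the complete bipartite graph on files and routes. There are positive $\lambda_i$, $C$ and $U_{ke}$ for which every optimal policy of (2) has assignment graph $\mathcal T$.*

**Proof:** First, let all $n_k=2$. Write $c_{ik}$ and $u_{ik}$ for the rates on the first and last links, and $u_i=\sum_ku_{ik}$.

Scale down the matrix $u^*$ of Lemma 4, and define $q_i\in(1/2,1)$ by $q_i(1-q_i)=u_i^*$. As the scale tends to zero, $q_i\to1$. By comparing the finitely many vertices again, we can fix a scale at which $u^*$ uniquely minimizes $\sum\sqrt{q_iu_{ik}}$ given its row and column sums. Set $\lambda_i=q_i^2$ and $U_{k2}=\sum_iu^*_{ik}$, and define

$$Q_i(u)=\frac{\lambda_i}{\lambda_i+u_i},\qquad\Psi(u)=\sum_{i,k}\sqrt{Q_i(u)\,u_{ik}}.$$

Each $Q_i$ is strictly convex in $u_i$, with value $q_i$ and derivative $-1$ at $u_i^*$. Thus, every feasible $u$ satisfies $\sum_iQ_i(u)\ge\sum_iq_i$, with equality exactly when $u$ has the row and column sums of $u^*$.

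For a two-link route,

$$S_{ik}(t)=e^{-u_{ik}t}\Big(1+u_{ik}\int_0^te^{-(c_{ik}-u_{ik})z}\,dz\Big). \tag{9}$$

Let $B=1+\sum_kU_{k2}$. We insert (9) into (1), keep the constant and linear terms of the product, and apply the Cauchy–Schwarz inequality:

$$\sum_iG_i\ge\sum_iQ_i(u)+\sum_{i,k}\frac{Q_i(u)u_{ik}}{c_{ik}+B}\ge\sum_iQ_i(u)+\frac{\Psi(u)^2}{C+NKB}. \tag{10}$$

For an upper bound, take $u=u^*$ and $c_{ik}=C\sqrt{q_iu^*_{ik}}/\Psi(u^*)$. For large $C$, the parenthesis in (9) is at most $c_{ik}/(c_{ik}-u^*_{ik})$ on the edges of $\mathcal T$, and equals 1 elsewhere. Hence,

$$\min\sum_iG_i\le\sum_iq_i+\frac{\Psi(u^*)^2}C+O(C^{-2}). \tag{11}$$

Consider optimal policies as $C\to\infty$. By (10) and (11), every limit point $u$ has the row and column sums of $u^*$ and satisfies $\Psi(u)\le\Psi(u^*)$. Therefore, $u=u^*$. The middle expression in (10) then forces $c_{ik}\to\infty$ on the edges of $\mathcal T$. So, for large $C$, every optimal assignment graph contains $\mathcal T$. By Theorem 1, it equals $\mathcal T$.

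For longer routes, keep these $\lambda_i$, this $C$ and these last-link budgets, and give each middle link the budget $V$. Sharing the middle links equally adds at most $\lambda_iN\sum_kn_k/V$ to $G_i$. The optimal staleness is thus at most the two-link optimum plus $o(1)$ as $V\to\infty$.

Given an optimal policy, set each file's rates on its unused routes to zero and remove the middle links. This does not increase staleness, so every limit point of the resulting policies is optimal for the two-link problem. For large $V$, the assignment graph therefore contains $\mathcal T$, and by Theorem 1 it equals $\mathcal T$. ∎

In particular, the bound of $K-1$ split files is attained whenever $N\ge K-1$, already in the network of [1].

We now turn to the assumption on the weights. For two-link routes and a sum objective, it is unnecessary. By (9), adding $\epsilon$ to both rates of a route changes $S$ to $e^{-\epsilon t}(S+\epsilon D)$, where $D(t)>0$ for $t>0$. Moving $\epsilon$ between two such routes changes $S_1S_2$ to $(S_1+\epsilon D_1)(S_2-\epsilon D_2)$, which is strictly concave in $\epsilon$. Doing this around a cycle shows that minimizers of a finite $\sum_iG_i$ are acyclic for all bounded positive weights. The next result shows that this does not extend to general route lengths.

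**Theorem 3.** *Consider a direct link of capacity $1/2$ in parallel with a three-link route whose links each have capacity 2. Let two files have the weight*

$$\omega(t)=\tfrac12\big(\Lambda e^{-\Lambda t}+\eta e^{-\eta t}\big),\qquad\eta=\Lambda^{-5/2},$$

*which gives binary freshness for a source with hyperexponential times between changes. For large $\Lambda$, both files use both routes in every policy minimizing $G_1+G_2$.*

**Proof:** Let $c_i$ be the direct rate of file $i$, and let $H_i(z)=\prod_{e=1}^3r_{ie}/(r_{ie}+z)$, where $r_{ie}$ are its rates on the long route. By (1),

$$2G_i=\sum_{z\in\{\Lambda,\eta\}}\frac z{z+c_i}\big(1-H_i(z+c_i)\big).$$

An optimal policy has $c_1+c_2=1/2$. Since $H_i(\Lambda+c_i)\le8\Lambda^{-3}$, we have, uniformly over such policies,

$$2(G_1+G_2)=\text{const}+\frac{2(c_1-\frac14)^2}{\Lambda^2}+\eta\sum_i\frac{1-H_i(\eta+c_i)}{\eta+c_i}+O(\Lambda^{-3}),$$

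where the constant depends only on $\Lambda$.

Compare an optimal policy with the one that shares every link equally. Since $\eta\Lambda^2\to0$, we first get $c_i\to1/4$. Since $\Lambda^{-3}/\eta\to0$, we then get

$$\liminf_{\Lambda\to\infty}\big[H_1(\tfrac14)+H_2(\tfrac14)\big]\ge2\big(\tfrac45\big)^3>1.$$

Each $H_i$ is at most 1, so both are positive for large $\Lambda$. ∎

## V. Numerical Results

We illustrate the exchange (8) with an example that can be computed exactly. Two files with $\lambda_i=1/2$ share a direct link and a three-link route. Each has rate $c=1/2$ on the direct link and rates $(1,8,8)$ on the long route. Its freshness is

$$F=1-\frac\lambda{\lambda+c}\Big(1-\prod_{e=1}^3\frac{r_e}{r_e+\lambda+c}\Big)=\frac{113}{162}.$$

The price of the direct link is $233/1458$, and the prices on the long route are $(144,4,4)/1458$.

Let file 1 receive $\epsilon(1,\beta,\beta)$ on the long route and return $\epsilon(144+8\beta)/233$ on the direct link. For both files, the first derivative of $F$ at $\epsilon=0$ vanishes, and the second derivatives agree.

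| Exchange | $\beta$ | $F''(0)$ |
|---|---|---|
| Equal amounts on all three links | 1 | $-343/(162\cdot233^2)\approx-3.9\times10^{-5}$ |
| Square-root rule (8) | 6 | $118466/(81\cdot233^2)\approx2.7\times10^{-2}$ |

For small $\epsilon\ne0$, the equal exchange makes both files less fresh, while the square-root exchange makes both fresher.
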